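# LP Relaxation of the Seeded Metric Labeling Problem Is as Hard as Any Quadratic-Time Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Průša and Werner reduced linear programming to the LP relaxation of the Potts labeling problem and concluded that a very fast algorithm for the relaxation of metric labeling is unlikely. We prove a lower bound that uses no complexity assumption, for the case where the metric is part of the input. An instance consists of a graph with prescribed labels at some vertices and of a second graph that defines the metric. If their total size is $N$, every deterministic word-RAM algorithm that computes the exact LP value needs $N^2/\log^{O(1)}N$ steps. The reason is that every problem solvable in quadratic time reduces to this relaxation in nearly linear time. The same lower bound holds for testing arc consistency with shared relations, where it is tight up to the logarithmic factor. We also obtain the exponent $3/2$ for planar graphs, and $2-1/\nu$ for the $\ell_1$ metric on a label grid of fixed dimension $\nu\ge2$ with shared unary costs.

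**Index Terms**—Markov random field, MAP inference, metric labeling, 0-extension, linear programming relaxation, arc consistency, unconditional lower bound

## 1 Introduction

In the *metric labeling problem* [1], [2], each vertex of a graph receives a label from a finite metric space. One pays the distance between the labels at the two ends of every edge, plus unary costs. If the unary costs only fix the labels of some vertices, called *seeds*, we obtain the *seeded* problem, also known as 0-extension [3]. Both problems are NP-hard. Their standard linear programming (LP) relaxation, called the local polytope or earthmover relaxation [4], [5], [6], is the basis of approximation algorithms and of message passing. We ask how fast this relaxation can be solved.

Průša and Werner reduced the general LP in linear time to the relaxation of the min-sum problem [7], and then to that of the Potts problem with three labels [8]. A similar result is known for two-commodity flow [9]. Such results are relative. No superlinear time bound is known for deciding LP feasibility, so they do not exclude a linear-time algorithm. One could appeal to a hypothesis about satisfiability instead, but subexponential algorithms for $k$-SAT have recently been announced (see [10]).

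This article gives a lower bound that needs no hypothesis. We consider the seeded problem with a metric given by a graph, as in [3], and let $N$ be the total size of the two graphs. We show that every quadratic-time computation reduces to its relaxation in nearly linear time (Theorem 7). It follows that every deterministic word-RAM algorithm for the exact LP value needs $N^2/\log^{O(1)}N$ steps (Theorem 9). This remains true for metrics whose non-zero distances are $1$ and $1+\eta$, for any fixed rational $\eta\in(0,1]$.

The relaxation can have quadratically many variables, but that alone says nothing about the time needed to find its value. When the label graph is a tree, the value is found in time $N^{1+o(1)}$ by graph cuts [11], [12].

The construction has several further consequences in the same model of computation:

- Nearly quadratic time is needed to decide whether a given optimal labeling is the only LP optimum, even if the relaxation is known to be tight (Theorem 10).
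- Arc consistency with shared relations is complete for quadratic time, and the classical algorithm for it is optimal up to logarithmic factors (Theorem 11).
- Superlinear bounds hold for the $\ell_1$ metric on vector labels with shared unary costs (Theorem 12) and for seeded planar graphs (Theorem 13).

All these results use a growing label set. They give no superlinear bound for the Potts metric itself or for an explicitly written LP.

Unconditional polynomial lower bounds by simulation go back at least to the pebble games of Adachi, Iwata and Kasai [13]. Closest to our work is Berkholz [14], who excluded time $O(n^{(k-3)/12})$ for $k$-consistency on multitape Turing machines. That bound says nothing about arc consistency, which is the case $k=2$. Arc consistency was known to be P-complete [15], and Berkholz and Verbitsky [16] proved a quadratic bound for algorithms based on constraint propagation. We know of no earlier unconditional superlinear bound for general deterministic algorithms, for either arc consistency or the LP relaxation.

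An important ingredient is due to Heath, Kolesnikov and Ostrovsky [17] and Heath [18]: circuits whose gates fire in a data-dependent order can simulate random access with polylogarithmic overhead. We need such a circuit to be the *same small circuit at every vertex of a hypercube*, and we construct one in Section 3. We then split the hypercube into two factors, of which one becomes the graph and the other the label set (Section 4). The sizes of the factors add up in the input, but they multiply in the simulated time.

## 2 LP Relaxation of Metric Labeling Problem

Let $(V,E)$ be a graph, whose vertices we call *objects*. Let $K$ be a set of *labels* with a metric $d$, and let $g_u\colon K\to\mathbb Z$ be unary costs. The LP relaxation of the metric labeling problem is

$$\min_{\mu\in\Lambda}\ \sum_{u\in V}\sum_{a\in K}g_u(a)\mu_u(a)+\sum_{\{u,v\}\in E}\ \sum_{a,b\in K}d(a,b)\mu_{uv}(a,b).\tag{1}$$

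Here $\mu\in\Lambda$ means that each $\mu_u$ is a probability distribution on $K$, and each $\mu_{uv}$ is a distribution on $K\times K$ with marginals $\mu_u$ and $\mu_v$.

In a *seeded instance*, $g=0$ and each seed $u$ has $\mu_u$ fixed at a prescribed label. The metric is given by a connected unweighted *label graph* $H=(K,F)$. By default it is the shortest-path metric of $H$. For $\eta\in(0,1]$ we also consider the metric $d_\eta$, which equals $1$ on the edges of $H$ and $1+\eta$ on all other pairs of distinct labels. The size of the instance is $N=|V|+|E|+|K|+|F|$.

### 2.1 Constraint Networks

A *network* is a graph in which each object $u$ has a *sort* $\sigma(u)$, and adjacent objects have different sorts. Each sort $\sigma$ has a non-empty label set $K_\sigma$. Each pair of sorts that occurs on an edge has one relation $R_{\sigma\tau}\subseteq K_\sigma\times K_\tau$ of *allowed pairs*, shared by all such edges. The size of a network counts its objects, edges, labels and allowed pairs.

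A *fractional solution* consists of distributions $\mu_u$ on $K_{\sigma(u)}$ and, for each edge, a distribution $\mu_{uv}$ on the allowed pairs with marginals $\mu_u,\mu_v$.

A *kernel* is a family of non-empty sets $S_u\subseteq K_{\sigma(u)}$ such that, for every neighbor $v$ of $u$, every label in $S_u$ forms an allowed pair with some label in $S_v$. *Testing arc consistency* means deciding whether a kernel exists. The supports of a fractional solution always form a kernel.

### 2.2 Model of Computation

An *algorithm* or *program* is a finite deterministic program for the word RAM. It has finitely many registers and $2^w$ memory cells, each holding $w$ bits, where $w=\Theta(\log n)$ on inputs of $n$ words. Arithmetic (including multiplication and division), bitwise operations, conditional jumps, and indirect loads and stores take one step each. Initially the input occupies cells $0,\dots,n-1$, one register holds $n$, and everything else is zero.

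The symbols $\tilde O$ and $\tilde\Omega$ hide a fixed power of the logarithm of the size parameters, and a constant that may depend on the program. A problem *needs time* $\tilde\Omega(N^\gamma)$ if, for every algorithm solving it and every large $N$, some instance of size at most $N$ takes that many steps.

## 3 Input Computation

The input of our reduction consists of a program $\Pi$, integers $m,k\ge2$, a word size $w=O(\log mk)$, and an input $\xi=(\xi_0,\dots,\xi_{n-1})$ for $\Pi$ with $n\le m$. We want to represent the first $mk$ steps of $\Pi$. Put

$$L=2w+3,\quad D'=\lceil\log_2 8Lm\rceil,\quad D''=\lceil\log_2k\rceil,\quad D=D'+D'',\quad T=2^{D-1}.\tag{2}$$

Then $T\ge4Lmk>(n+mk)L$.

An *address* is a string $z\in\{0,1\}^D$, which we also read as an integer. We write $z=(x,y)$, where $x$ consists of the $D'$ low bits and $y$ of the $D''$ high bits. The string $e_i$ has a single one, in the $i$th lowest position, and $\oplus$ is bitwise addition modulo 2.

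In this section we rewrite the computation as $\tilde O(1)$ Horn rules, each imposed at many addresses.

### 3.1 From Random Access to Single Reads

We first replace the memory by the history of the computation, in such a way that no item of the history is read twice. This is the familiar path-copying technique (compare the single access machines of [19]).

Let $\iota_{jL}=\xi_j$ for $0\le j<n$, and let $\iota_z=0$ at all other addresses. We consider *states* $s_0,\dots,s_{T-1}$, which are bit strings generated by

$$r_t=\operatorname{addr}(s_t),\qquad s_{t+1}=\operatorname{next}(s_t,s_{r_t},\iota_t),\qquad 0\le t\le T-2.\tag{3}$$

By convention, $s_z=0$ for $z\ge T$.

**Lemma 1.** *In time $\tilde O(1)$ one can construct $s_0$ and Boolean circuits* addr *and* next *such that:*

1. *for each $t$, either $r_t\le t$ or $r_t=T+t$;*
2. *the addresses $r_0,\dots,r_{T-2}$ are distinct;*
3. *if $\Pi$ halts on $\xi$ within $mk$ steps, then a fixed bit of $s_{T-1}$ equals $1$ exactly when $\Pi$ accepts.*

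**Proof.** Represent the memory by a binary tree of depth $w$. A leaf holds a word and an inner node holds two pointers. A node created at step $t$ is stored in a field of $s_{t+1}$, and its pointer is the number $t+1$. The pointer $0$ stands for a subtree filled with zeros.

A state also holds its own index, $n$, the registers, the program counter, an acceptance bit, the root pointer (initially $0$), and a buffer for one root-to-leaf path. This takes $\tilde O(1)$ bits.

We work in rounds of $L$ steps, with one memory access per round. Round $j<n$ stores $\iota_{jL}$ in cell $j$. Every later round executes one instruction of $\Pi$, or idles if $\Pi$ has halted. A round that needs no memory access reads cell $0$ and ignores the result.

The first step of a round determines the cell to be accessed. The next $w+1$ steps read the nodes on the path to that cell into the buffer. The last $w+1$ steps create new copies of these nodes from the leaf upwards. The copies keep the pointers that leave the path, and the leaf is changed if the access is a store. The final step also updates the registers and the root pointer.

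A step that follows a non-zero pointer uses it as $r_t$. Every other step sets $r_t=T+t$. This gives claim 1. A node that has been read leaves the tree in the same round, even if the access is a load, so claim 2 holds. Claim 3 follows from $(n+mk)L\le T-1$. All operations have circuits of size polynomial in $w$ and $D$. □

### 3.2 From Single Reads to the Hypercube

A *cube program* has a finite set of *names*. For each name $C$ and address $z$ there is a cell $C(z)$, which can hold a bit string of a length determined by $C$. Some cells are filled initially.

An *instruction* consists of input names, an output name $C$, an offset $e\in\{0,e_1,\dots,e_D\}$, and a partial function given by a circuit. It applies at every address $z$. If all its input cells at $z$ are filled and the function is defined on their contents, it writes the value to $C(z\oplus e)$.

There is no clock, and nothing is erased. Instructions apply in any order until nothing new can be written. The program is *conflict-free* if no cell ever receives two different strings.

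We initialize $\mathrm{Pos}(z)=z$, so instructions can depend on the address.

Strings are moved by *channels*. A channel has $D+1$ names, called its stages $0,\dots,D$. A message carries its destination and enters at stage $0$. In a *forward* channel it passes from stage $i-1$ to stage $i$ with offset $0$ or $e_i$, chosen so that bit $i$ of its address agrees with the destination. A *backward* channel corrects the bits in the order $D,\dots,1$. Thus a backward message from $z'$ to $z$ retraces the addresses of a forward message from $z$ to $z'$.

The following property of hypercube routing is standard [20].

**Lemma 2.** *If $0<|z_1'-z_2'|\le|z_1-z_2|$, then forward messages from $z_1$ to $z_1'$ and from $z_2$ to $z_2'$ use no common cell.*

**Proof.** At stage $i$, the $i$ low bits of the address come from the destination and the other bits from the source. A common cell would therefore give $|z_1-z_2|<2^i$ and $2^i\mid z_1'-z_2'$, contrary to the assumption. □

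**Lemma 3.** *There is a conflict-free cube program that writes $s_t$ to a cell $\mathrm{State}(t)$ for each $t<T$. Its instructions can be constructed in time $\tilde O(1)$.*

**Proof.** An *$\ell$-block* is the set of all addresses with given $\ell$ highest bits. The request for $s_{r_t}$ will move through smaller and smaller blocks containing $r_t$. In each block it takes the first position not taken by an earlier request.

Initially, $\mathrm{In}(z)=\iota_z$ for all $z$, $\mathrm{State}(0)=s_0$, and $\mathrm{State}(z)=0$ for $z\ge T$. For $0\le\ell<D$, we also set $\mathrm{Count}_\ell(z)=(0,0)$ at the first address $z$ of each $\ell$-block. The instructions do the following.

1. If $t\le T-2$ and $\mathrm{State}(t)=s$, write to $\mathrm{Req}_0(t)$ a request consisting of the target $\operatorname{addr}(s)$ and an empty list.
2. Suppose that $\ell<D$, that $\mathrm{Req}_\ell(z)$ holds a request with target $r$, and that $\mathrm{Count}_\ell(z)=(n_0,n_1)$. Let $b$ be the $(\ell+1)$th highest bit of $r$.
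   - Append $z$ to the list. Send the request through a forward channel $F_{\ell b}$ to the cell $\mathrm{Req}_{\ell+1}$ at position $n_b$, counted from zero, of the $(\ell+1)$-block containing $r$.
   - Unless $z$ is last in its $\ell$-block, increase $n_b$ by one and send the pair through a forward channel $G_\ell$ to $\mathrm{Count}_\ell(z+1)$.
3. If $\mathrm{Req}_D(z)$ and $\mathrm{State}(z)$ are filled, attach the state to the request. Return it through the listed addresses in reverse order, using a backward channel $B_{\ell b}$ wherever the request used $F_{\ell b}$. At the first listed address, write the attached state to $\mathrm{Ans}$.
4. If $\mathrm{State}(t)$, $\mathrm{Ans}(t)$ and $\mathrm{In}(t)$ are filled, apply next to them. Send the result through a forward channel $G$ to $\mathrm{State}(t+1)$.

There are $O(D^2)$ names and instructions, and all strings and circuits have size $\tilde O(1)$.

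To describe the run, let $I_\ell(t)$ be the $\ell$-block containing $r_t$, and put

$$p_\ell(t)=\min I_\ell(t)+\bigl|\{t'<t\mid r_{t'}\in I_\ell(t)\}\bigr|.\tag{4}$$

The targets are distinct, so $p_\ell(t)\in I_\ell(t)$ and each map $p_\ell$ is injective. Moreover, $p_0(t)=t$ and $p_D(t)=r_t$.

In the intended run, request $t$ occupies $\mathrm{Req}_\ell(p_\ell(t))$. The counter at that address holds the numbers of earlier targets in the two halves of $I_\ell(t)$. The answer is $s_{r_t}$, and the channels hold the corresponding messages.

All these strings do get written, by induction on $t$ and then on $\ell$. The counter needed by request $t$ is either initial or is sent by the preceding request in the same block, which sits at $p_\ell(t)-1$. The cell $\mathrm{State}(r_t)$ is available by claim 1 of Lemma 1. Conversely, an instruction applied to intended strings writes an intended string. It remains to check that no cell is intended to hold two strings.

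Consider requests $t'<t$ that use the same channel $F_{\ell b}$. If they lie in different $\ell$-blocks, they stay in these blocks and never meet. Otherwise they have the same $(\ell+1)$-block, and (4) gives

$$0<p_{\ell+1}(t)-p_{\ell+1}(t')\le p_\ell(t)-p_\ell(t'),$$

so Lemma 2 applies. The routes in $B_{\ell b}$ are the reverses of these routes and are disjoint as well. In $G_\ell$ and $G$ the sources are distinct and every message goes from $z$ to $z+1$, so Lemma 2 applies again.

The cells outside the channels receive at most one string each, because the maps $p_\ell$ are injective and no message is sent to an initially filled cell. □

**Example 1.** Let $D=3$ and $(r_0,r_1,r_2)=(4,1,0)$. The positions of the three requests are

$$p_0=(0,1,2),\quad p_1=(4,0,1),\quad p_2=(4,0,1),\quad p_3=(4,1,0).$$

The route of a request depends only on its own target and the earlier ones. It can therefore be answered before the next request exists.

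### 3.3 From the Hypercube to Horn Rules

A *predicate* $P$ is a family of Boolean variables $P(z)$, one for each address. A *rule* $\rho$ is a family of clauses

$$P_1(z)\wedge\dots\wedge P_j(z)\ \Rightarrow\ P_0(z\oplus e),\qquad z\in X_\rho\times Y_\rho.\tag{5}$$

Here $0\le j\le2$, the predicates are distinct, $X_\rho\subseteq\{0,1\}^{D'}$, and $Y_\rho\subseteq\{0,1\}^{D''}$. The *head* $P_0(z\oplus e)$ may be absent, in which case it counts as false. A rule is stored by listing $X_\rho$ and $Y_\rho$ separately, in space $\tilde O(m+k)$.

**Lemma 4.** *In time $\tilde O(m+k)$ one can construct a system of $\tilde O(1)$ rules with the following property. If $\Pi$ halts on $\xi$ within $mk$ steps, the system is satisfiable if and only if $\Pi$ rejects.*

**Proof.** Write the circuit of each instruction of Lemma 3 using gates with two distinct inputs. Let its output bits be distinct gates, and let one more gate $f$ indicate that the function is defined. By adding redundant gates, we may assume that $f$ is reachable from every input bit.

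A *wire* is a gate or a bit position of a name. For each wire $g$ and each $b\in\{0,1\}$, introduce a predicate $g^b$. For a gate $g=g_1\circ g_2$ and all $b_1,b_2$, impose at every address

$$g_1^{b_1}(z)\wedge g_2^{b_2}(z)\Rightarrow g^{b_1\circ b_2}(z).$$

If an output gate $g$ is written with offset $e$ to a bit position $c$, impose for both values of $b$

$$f^1(z)\wedge g^b(z)\Rightarrow c^b(z\oplus e).$$

The initial contents are given by rules with $j=0$. For Pos, State and Count, their domains are subcubes and hence products. For In, note that $\iota_z\ne0$ implies $z<mL<2^{D'}$. It therefore suffices to use domains of the form $X\times\{0\}$ and the domain $\{0,1\}^{D'}\times\{y\mid y\ne0\}$.

Declare $g^b(z)$ true if all cells at $z$ from which $g$ is reachable are eventually filled and $g$ then has value $b$. This is well defined because the program is conflict-free, and it satisfies all the rules above. Every variable declared true is also forced by the rules, by induction on the order in which cells are filled and gates are evaluated. So this is the least satisfying assignment.

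Finally, let $c$ be the acceptance bit of State, and add the headless rule that forbids $c^1(T-1)$. The claim follows from Lemmas 1 and 3. □

## 4 Encoding by Metric Labeling Problem

The system of Lemma 4 has at least $mk$ variables. We now represent it in size $\tilde O(m+k)$, by letting objects carry $x$ and labels carry $y$.

### 4.1 Gadgets

First add new predicates $Q_1,\dots,Q_D$. For every old predicate $P$ and every $i$, impose at all addresses the two rules

$$P(z)\Rightarrow Q_i(z),\qquad P(z)\Rightarrow Q_i(z\oplus e_i).\tag{6}$$

They do not affect satisfiability, since all $Q_i(z)$ can be set to true.

The network has one sort for each predicate and one for each rule.

- A predicate $P$ gives objects $(P,x)$ for all $x\in\{0,1\}^{D'}$. Their labels are the pairs $(y,b)\in\{0,1\}^{D''}\times\{0,1\}$.
- A rule $\rho$ gives objects $(\rho,x)$ for $x\in X_\rho$. Their labels are the pairs $(y,\beta)$, where $y\in\{0,1\}^{D''}$ and $\beta$ assigns a truth value $\beta_P$ to each predicate $P$ of $\rho$. If $y\in Y_\rho$, we require that $\beta$ satisfy the clause.
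- Suppose $P$ occurs in $\rho$ with offset $(e',e'')$, which is zero unless $P$ is the head. Then $(\rho,x)$ is adjacent to $(P,x\oplus e')$, and the allowed pairs form the graph of the map

$$(y,\beta)\mapsto(y\oplus e'',\beta_P).\tag{7}$$

We denote this network by $\mathcal N(\Pi,\xi,m,k)$, suppressing $w$. It has $\tilde O(m)$ objects and edges, $\tilde O(k)$ labels and allowed pairs, $\tilde O(1)$ sorts, and maximum degree $\tilde O(1)$. It is connected because of (6). A single algorithm, given the text of $\Pi$, constructs it in time $\tilde O(m+k)$.

**Lemma 5.** *The following are equivalent: (a) the system of rules is satisfiable; (b) the network has a fractional solution; (c) the network has a kernel.*

**Proof.** Given a satisfying assignment, let $\mu_{(P,x)}$ be uniform on the labels $(y,P(x,y))$, where $y$ ranges over $\{0,1\}^{D''}$. Let $\mu_{(\rho,x)}$ be uniform on the labels $(y,\beta)$, where $\beta$ lists the values of the variables in (5) at $z=(x,y)$. On each edge, (7) is a bijection between the two supports. This proves that (a) implies (b). Taking supports shows that (b) implies (c).

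Now let $(S_u)$ be a kernel, and let $Y(u)$ be the set of all $y$ that occur in labels of $S_u$. By (7), crossing an edge translates $Y(u)$ by the offset $e''$ of that edge. For an old predicate $P$, the two rules (6) thus show that $Y(P,x)$ is invariant under flipping any bit of $y$. It is non-empty, so it equals $\{0,1\}^{D''}$. By connectivity, the same holds at every object.

Declare $P(x,y)$ false if and only if $(y,0)\in S_{(P,x)}$. Consider a rule $\rho$ at $(x,y)\in X_\rho\times Y_\rho$ whose head is false or absent.

If the head is false, the kernel property gives a label $(y,\beta)\in S_{(\rho,x)}$ in which the head has value $0$. If the head is absent, take any label $(y,\beta)\in S_{(\rho,x)}$, which exists because $y\in Y(\rho,x)$. In both cases $\beta$ satisfies the clause, so $\beta_P=0$ for some premise $P$. The kernel property then gives $(y,0)\in S_{(P,x)}$. This premise is false, so the clause holds. □

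### 4.2 Encoding

Any network can be turned into a seeded instance in linear time. Fix $\eta\in(0,1]$, taking $\eta=1$ for the shortest-path metric, and let $A=\lceil2/\eta\rceil+1$.

1. Start the label graph $H$ with the disjoint union of the sets $K_\sigma$, and join the allowed pairs by edges.
2. For each sort $\sigma$, add $A$ new labels, called its *anchors*. Each is adjacent exactly to the labels in $K_\sigma$.
3. Add one label adjacent to all labels of Step 1, so that $H$ is connected.
4. Keep the graph of the network. For each object $u$, of degree $\delta_u$, and each anchor of its sort, attach to $u$ a set of $\delta_u+1$ new leaves. They are seeds, labeled by that anchor.

Let $E_0$ be the edge set of the network, and put $B=|E_0|+A\sum_u(\delta_u+1)$.

**Lemma 6.** *For both the shortest-path metric and $d_\eta$, the optimal value of (1) is at least $B$. The feasible points of value $B$ correspond exactly to the fractional solutions of the network.*

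**Proof.** Both metrics equal $1$ on the edges of $H$ and are at least $1+\eta$ on other pairs of distinct labels.

The total distance from a label $a$ to the anchors of $\sigma$ is $A$ if $a\in K_\sigma$. Otherwise $a$ is adjacent to none of them and equal to at most one, so the total is at least $(A-1)(1+\eta)\ge A+1$.

Let $o_u$ be the mass of $\mu_u$ outside $K_{\sigma(u)}$. The edges from $u$ to its seeds cost at least $(\delta_u+1)(A+o_u)$. An edge $\{u,v\}\in E_0$ costs at least $1-o_u-o_v$, because the label sets of its two sorts are disjoint. Summing, the objective is at least

$$B+\sum_u o_u.$$

Value $B$ therefore requires $o_u=0$ for all $u$. In that case an edge of $E_0$ costs exactly $1$ if $\mu_{uv}$ is supported on allowed pairs, and more otherwise. □

## 5 Obtained Reductions and Lower Bounds

### 5.1 Lower Bound for the LP Relaxation

By the *LP value problem* we mean deciding, for an instance of (1) and an integer $B$, whether the optimal value is at most $B$.

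**Theorem 7.** *Every decision problem solvable in deterministic time $\tilde O(n^2)$ reduces in time $\tilde O(n)$ to the LP value problem for seeded instances.*

**Proof.** Let $\Pi$ decide the complement of the problem. Choose $m=k=\tilde O(n)$ such that $m\ge n$ and $mk$ bounds the running time. Apply Lemmas 4, 5 and 6. □

To obtain lower bounds, we use the diagonal argument behind the time hierarchy theorems [21].

**Lemma 8.** *Let $\alpha,\gamma\ge1$ be constants. Suppose that the networks $\mathcal N(\Pi,\xi,m,k)$ can be converted in time $\tilde O(m^\alpha+k^\gamma)$ to instances of a decision problem, so that the answer tells whether the network has a fractional solution. Then for every algorithm for that problem there is $c>0$ such that, whenever $mk$ is large enough, the algorithm makes at least*

$$c\,mk-\tilde O(m^\alpha+k^\gamma)\tag{8}$$

*steps on one of these instances. If $1/\alpha+1/\gamma>1$, the problem needs time $\tilde\Omega(N^{1/\alpha+1/\gamma})$.*

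**Proof.** Let $\mathcal A$ be the algorithm. By the recursion theorem, a program can produce its own text in a constant number of steps. Let $\Pi$ be the program that, on input $\xi=(m,k)$, does the following.

1. It constructs $\mathcal N(\Pi,\xi,m,k)$ for the word size $w=C\lceil\log_2mk\rceil$.
2. It converts the network and runs $\mathcal A$ on the result.
3. It accepts if the network has a fractional solution, and rejects otherwise.

For large $mk$, the converted instance has size at most $(mk)^{\alpha+\gamma}$. Hence a constant $C$ depending only on $\mathcal A$ and the conversion lets $\Pi$ itself run with word size $w$. It emulates $\mathcal A$ with constant overhead, by masking words to the length that $\mathcal A$ uses and placing its memory in an unused region.

Suppose that $\Pi$ halts within $mk$ steps. By Lemmas 4 and 5, the network has a fractional solution exactly when $\Pi$ rejects. This contradicts Step 3. So $\Pi$ makes more than $mk$ steps, of which all but $\tilde O(m^\alpha+k^\gamma)$ are spent emulating $\mathcal A$. This proves (8).

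For the last claim, take $m=\lceil M^{1/\alpha}\rceil$ and $k=\lceil M^{1/\gamma}\rceil$. Here $M=N/\log^{O(1)}N$ is chosen so that the instance has size at most $N$. □

We can now state our main result.

**Theorem 9.** *On the deterministic word RAM, the LP value problem for seeded instances needs time $\tilde\Omega(N^2)$.*

*More precisely, fix an algorithm and $\varepsilon\in(0,1]$. For all large $m,k$ with $m^\varepsilon\le k\le m^{1/\varepsilon}$, the algorithm makes $\Omega(mk)$ steps on some instance with $|V|+|E|=\tilde O(m)$ and $|K|+|F|=\tilde O(k)$. The same holds for the metrics $d_\eta$ with any fixed rational $\eta\in(0,1]$.*

*If the metric is instead given by its $|K|\times|K|$ matrix, which is counted in $N$, the problem needs time $\tilde\Omega(N^{3/2})$.*

**Proof.** Combine Lemma 6 with Lemma 8 for $\alpha=\gamma=1$. The distance matrix is computed by breadth-first search in time $\tilde O(k^2)$, so the last claim is the case $\alpha=1$, $\gamma=2$. □

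### 5.2 Instances with Tight Relaxation

The relaxation is often tight in practice. One may then ask whether a known optimal labeling is its only solution, which would certify that the labeling is the unique minimizer.

**Theorem 10.** *Given a seeded instance and a labeling that attains its LP optimum, deciding whether this labeling is the only optimal solution of (1) needs deterministic time $\tilde\Omega(N^2)$.*

**Proof.** Add an *idle* label to each sort of $\mathcal N(\Pi,\xi,m,k)$. On each edge, allow the pair of idle labels and no other new pair. Apply Section 4.2. By Lemma 6, the all-idle labeling is optimal.

A fractional solution of the original network gives a second optimum. Conversely, in any second optimum some object has a non-idle label in its support. By connectivity, all objects of the network do. The non-idle parts of the supports form a kernel of the original network, which then has a fractional solution by Lemma 5. Now apply Lemma 8 with $\alpha=\gamma=1$. □

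### 5.3 Relation to Message Passing

Many algorithms do not solve the relaxation exactly. They improve its dual until the locally minimal labels and label pairs contain a kernel [6], [22]. For shared costs equal to $0$ on allowed pairs and $1$ elsewhere, checking this condition at the initial dual point is an arc consistency test. We can determine its complexity up to logarithmic factors.

**Theorem 11.** *Arc consistency of a network of size $N$ can be tested in time $O(N^2)$, and it needs deterministic time $\tilde\Omega(N^2)$. Every decision problem solvable in deterministic time $\tilde O(n^2)$ reduces to it in time $\tilde O(n)$.*

**Proof.** The upper bound is known [23], [16]. For each edge and each label at one of its ends, one counts the remaining allowed partners at the other end, and deletes the label when a count reaches zero. Each combination of an edge with a label or an allowed pair is handled $O(1)$ times.

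The reduction follows from Lemmas 4 and 5, as in Theorem 7. The lower bound follows from Lemmas 5 and 8. □

For these $0/1$ costs, which are not a metric, the LP value is zero exactly when the network has a fractional solution. Approximating that value within any multiplicative factor thus also needs deterministic time $\tilde\Omega(N^2)$.

### 5.4 Reduction to the $\ell_1$ Metric

So far the metric was built by the reduction. In motion estimation, labels are displacement vectors and a common metric is the $\ell_1$ distance [24].

Fix $\nu\ge2$, and let $K=\{0,\dots,q-1\}^\nu$ with $d(a,b)=\|a-b\|_1$. We assume *shared unary costs*: the input lists some tables $K\to\mathbb Z$, and every object names one of them. The size $N$ is $|V|+|E|$ plus the total size of the tables.

**Theorem 12.** *For each fixed $\nu\ge2$, the LP value problem for the $\ell_1$ metric in dimension $\nu$ with shared unary costs needs deterministic time $\tilde\Omega(N^{2-1/\nu})$.*

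**Proof.** We use two gadgets.

- RESTRICT assigns a *permitted set* to an object and adds unary cost $1$ outside that set.
- LINK$_j$ joins objects $u,v$ through a new middle object. It adds the unary cost $-a_j$ for label $a$ at both $u$ and $v$, and $2c_j$ for label $c$ at the middle object.

By the marginal constraints, LINK$_j$ amounts to the cost $\|a-c\|_1-a_j+c_j\ge0$ on each of its two edges. This cost vanishes exactly when $c_j\le a_j$ and the other coordinates of $a$ and $c$ agree. Hence LINK$_j$ can have zero cost if and only if $\mu_u$ and $\mu_v$ become equal after erasing coordinate $j$. For sufficiency, give the middle object this common distribution with $c_j=0$.

Let $q=2^{3+\lceil D''/(\nu-1)\rceil}$. Write each label of $\mathcal N(\Pi,\xi,m,k)$ as a point of $Z=\{a\in K\mid a_\nu=0\}$. To do so, distribute the bits of $y$ evenly over the first $\nu-1$ coordinates, and put the at most three truth values in the first coordinate. Restrict every object of the network to the labels of its sort.

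Each map (7) now acts coordinatewise, by maps $\varphi_1,\dots,\varphi_{\nu-1}$ of $\{0,\dots,q-1\}$ to itself. Replace the corresponding edge by a chain that applies these maps one at a time. To apply $\varphi_i$, use four objects with permitted sets

$$Z,\qquad\{a\mid a_\nu=\varphi_i(a_i)\},\qquad\{a\mid a_\nu=a_i\},\qquad Z,$$

joined in turn by LINK$_\nu$, LINK$_i$ and LINK$_\nu$. Consecutive pieces share their end objects. The two ends of the whole chain are the original objects, which keep their smaller permitted sets.

In each link, erasing its coordinate maps the second permitted set bijectively onto $\{0,\dots,q-1\}^{\nu-1}$. At zero cost, each distribution therefore determines the next. The first link writes $\varphi_i(a_i)$ to coordinate $\nu$, the second copies it to coordinate $i$, and the third clears coordinate $\nu$.

So the chain can have zero cost exactly when (7) maps the distribution at its start to the distribution at its end. The LP value is thus non-negative, and it is zero if and only if the network has a fractional solution.

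There are $\tilde O(m)$ objects and edges. Each unary table is the sum of one of $\tilde O(1)$ indicator functions and a linear function with integer coefficients of magnitude $\tilde O(1)$. Hence there are $\tilde O(1)$ tables, each of size $q^\nu=O(k^{\nu/(\nu-1)})$. Apply Lemma 8 with $\alpha=1$ and $\gamma=\nu/(\nu-1)$. □

### 5.5 Reduction to Planar Instances

Removing edge crossings can square the number of objects, as it does in [8]. It leaves the number of labels essentially unchanged, so a superlinear bound survives.

**Theorem 13.** *The LP value problem for seeded instances with planar $(V,E)$ needs deterministic time $\tilde\Omega(N^{3/2})$.*

**Proof.** Draw the objects of $\mathcal N(\Pi,\xi,m,k)$ as disjoint segments of a line. Let each edge rise from its own point to its own height, run horizontally, and descend to its own point. This drawing has $\tilde O(m^2)$ crossings, each of two edges, and is computed in time $\tilde O(m^2)$.

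Introduce sorts $W_1,W_2$ with labels $(y,b)$, and a sort CROSS with labels $(y,b_1,b_2)$. Relate every predicate sort to $W_1$ and $W_2$ by equality. Relate CROSS to $W_i$ by the map $(y,b_1,b_2)\mapsto(y,b_i)$.

Put a CROSS object at each crossing, and number the two edges through it by $i=1,2$. Subdivide an edge from $(\rho,x)$ to $(P,x')$ so that the sorts along it are $\rho,P$, followed by

$$W_i,\ \text{CROSS},\ W_i,\ P$$

once for each of its crossings. The last object is $(P,x')$. The new network is planar.

In a kernel of the new network, all objects of sort $P$ on a subdivided edge have the same label set. Such a kernel therefore restricts to a kernel of the old network.

Conversely, the fractional solution built from a satisfying assignment in Lemma 5 extends to the new network. The new objects of sorts $P$ and $W_i$ copy the distribution of $(P,x')$. A CROSS object takes $y$ uniformly, together with the truth values that its two edges carry at $y$.

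By Lemma 5, one network has a fractional solution if and only if the other does. The encoding of Section 4.2 adds only leaves and so preserves planarity. Apply Lemma 8 with $\alpha=2$ and $\gamma=1$. □

## 6 Concluding Remarks

We have shown that no deterministic word-RAM algorithm computes the exact value of the LP relaxation of seeded metric labeling in time $O(N^{2-\varepsilon})$, for any $\varepsilon>0$. The proof assumes nothing about how the algorithm works and uses no conjecture. For arc consistency with shared relations, the exponent $2$ is exact.

Our result and that of [8] are complementary. The reduction in [8] uses three labels and the Potts metric, but its force depends on the unknown complexity of linear programming. Our bound is absolute, but it needs many labels and an input that does not list a separate cost for every object and label. Such a list would already be as long as the simulated computation.

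Three questions remain open.

First, we do not cover the Potts metric with many labels, whose seeded form is the multiway cut problem. Theorem 9 holds for metrics arbitrarily close to the Potts metric, but the maps (7) need two different non-zero distances.

Second, the diagonal argument applies only to deterministic algorithms. For randomized algorithms we have Theorem 7: time $O(N^{2-\varepsilon})$ for the relaxation, with $0<\varepsilon\le1$, would give randomized time $\tilde O(n^{2-\varepsilon})$ for every quadratic-time decision problem.

Third, for metric costs our bounds concern the exact value. We prove no inverse-polynomial gap in Lemma 6, so fast approximation is not excluded.

## References

[1] Y. Boykov, O. Veksler, and R. Zabih, "Fast approximate energy minimization via graph cuts," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 23, no. 11, 2001.

[2] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *J. ACM*, vol. 49, no. 5, 2002.

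[3] A. V. Karzanov, "Minimum 0-extensions of graph metrics," *Eur. J. Combin.*, vol. 19, no. 1, 1998.

[4] C. Chekuri, S. Khanna, J. Naor, and L. Zosin, "A linear programming formulation and approximation algorithms for the metric labeling problem," *SIAM J. Discrete Math.*, vol. 18, no. 3, 2005.

[5] H. Karloff, S. Khot, A. Mehta, and Y. Rabani, "On earthmover distance, metric labeling, and 0-extension," *SIAM J. Comput.*, vol. 39, no. 2, 2009.

[6] T. Werner, "A linear programming approach to max-sum problem: A review," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 29, no. 7, 2007.

[7] D. Průša and T. Werner, "Universality of the local marginal polytope," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 37, no. 4, 2015.

[8] D. Průša and T. Werner, "LP relaxation of the Potts labeling problem is as hard as any linear program," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 39, no. 7, 2017.

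[9] M. Ding, R. Kyng, and P. Zhang, "Two-commodity flow is equivalent to linear programming under nearly-linear time reductions," arXiv:2201.11587, 2022.

[10] Ajaykrishnan E S, D. Lokshtanov, S. Saurabh, and J. Xue, "After ETH: Directed Hamiltonicity in subexponential time," arXiv:2612.06420, 2026.

[11] P. Felzenszwalb, G. Pap, É. Tardos, and R. Zabih, "Globally optimal pixel labeling algorithms for tree metrics," in *Proc. CVPR*, 2010.

[12] J. van den Brand et al., "A deterministic almost-linear time algorithm for minimum-cost flow," in *Proc. FOCS*, 2023.

[13] A. Adachi, S. Iwata, and T. Kasai, "Some combinatorial game problems require $\Omega(n^k)$ time," *J. ACM*, vol. 31, no. 2, 1984.

[14] C. Berkholz, "Lower bounds for existential pebble games and $k$-consistency tests," *Log. Methods Comput. Sci.*, vol. 9, no. 4, 2013.

[15] S. Kasif, "On the parallel complexity of discrete relaxation in constraint satisfaction networks," *Artif. Intell.*, vol. 45, no. 3, 1990.

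[16] C. Berkholz and O. Verbitsky, "On the speed of constraint propagation and the time complexity of arc consistency testing," *J. Comput. Syst. Sci.*, vol. 91, 2018.

[17] D. Heath, V. Kolesnikov, and R. Ostrovsky, "Tri-state circuits: A circuit model that captures RAM," in *Proc. CRYPTO*, 2023.

[18] D. Heath, "Parallel RAM from cyclic circuits," preprint, 2023.

[19] A. Appan, D. Heath, and L. Ren, "Oblivious single access machines: A new model for oblivious computation," in *Proc. ACM CCS*, 2024.

[20] D. Nassimi and S. Sahni, "Data broadcasting in SIMD computers," *IEEE Trans. Comput.*, vol. C-30, no. 2, 1981.

[21] S. A. Cook and R. A. Reckhow, "Time bounded random access machines," *J. Comput. Syst. Sci.*, vol. 7, no. 4, 1973.

[22] M. C. Cooper et al., "Soft arc consistency revisited," *Artif. Intell.*, vol. 174, no. 7–8, 2010.

[23] R. Mohr and T. C. Henderson, "Arc and path consistency revisited," *Artif. Intell.*, vol. 28, no. 2, 1986.

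[24] Q. Chen and V. Koltun, "Full flow: Optical flow estimation by global optimization over regular grids," in *Proc. CVPR*, 2016.
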